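# A short proof of the limit law in conditional U-statistics regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derumigny (2019) estimates a parametric model for a conditional functional by fitting a Lasso to kernel U-statistics. His main asymptotic theorem gives a Gaussian limit when the sample size and the number of design points both grow. We obtain this limit from one second-moment bound and one Taylor expansion. We also give a short proof of his non-asymptotic theorem. Both statements are false as printed, chiefly because they understate the smoothing bias. We give a counterexample, prove corrected versions, and determine exactly when the limit law may be centered at the true parameter.

## 1. Introduction

Consider i.i.d. copies $(X_i,Z_i)$, $1\le i\le n$, of a pair $(X,Z)\in\mathcal X\times\mathbb R^p$, and write $P^z$ for the law of $X$ given $Z=z$. A function $g:\mathcal X^k\to\mathbb R$ defines the conditional functional
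$$\theta(\mathbf z):=\int g\,dP^{z_1}\cdots dP^{z_k},\qquad \mathbf z=(z_1,\dots,z_k).$$
Stute [9] estimates it by $\hat\theta(\mathbf z):=S_{\mathbf z}(g)/S_{\mathbf z}(1)$, where
$$S_{\mathbf z}(\varphi):=\frac{(n-k)!}{n!}\sum_{\iota}\varphi(X_{\iota(1)},\dots,X_{\iota(k)})\prod_{j=1}^kK_h(Z_{\iota(j)}-z_j).$$
Here $K_h=h^{-p}K(\cdot/h)$, and $\iota$ ranges over the injections of $\{1,\dots,k\}$ into $\{1,\dots,n\}$.

Derumigny [2], extending work with Fermanian on Kendall's tau [3], studies the model
$$\Lambda(\theta(\mathbf z))=\psi(\mathbf z)^T\beta^*,\qquad \mathbf z\in\mathcal Z^k,$$
with $\mathcal Z\subset\mathbb R^p$ compact, a known link $\Lambda$ and known regressors $\psi:\mathcal Z^k\to\mathbb R^r$. Fix points $z'_1,\dots,z'_{n'}\in\mathcal Z$ and a collection $\mathfrak I$ of injections $\sigma:\{1,\dots,k\}\to\{1,\dots,n'\}$. A subscript $\sigma$ means evaluation at $\mathbf z'_\sigma=(z'_{\sigma(1)},\dots,z'_{\sigma(k)})$, and $\operatorname{av}_\sigma$ is the average over $\mathfrak I$. The estimator $\hat\beta$ is any minimizer of
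$$\operatorname{av}_\sigma\big(\Lambda(\hat\theta_\sigma)-\psi_\sigma^T\beta\big)^2+\lambda|\beta|_1. \tag{1}$$

Two theorems on $\hat\beta$ are given proofs in [2]: a non-asymptotic bound (Theorem 6) and asymptotic normality jointly in $(n,n')$ (Theorem 12). The second is our main subject. Its proof in [2], the only one we know, splits the score into terms $T_1,\dots,T_{10}$ and further subterms, and counts coincidences among as many as six tuples of indices. We refer throughout to the arXiv text of March 2019.

Our argument needs no cancellation between the remainders of different tuples. Each $\Lambda(\hat\theta_\sigma)$ is an i.i.d. average up to an error of order $1/(nh^p)$. After multiplication by $(nn'h^p)^{1/2}$, this error is $(n'/(nh^p))^{1/2}$, which [2] already assumes to vanish. For the non-asymptotic bound, we replace the ratio $\hat\theta_\sigma$ by the signs of two U-statistics, so the denominator needs no deviation bound of its own.

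The tools are classical. The orthogonal decomposition and the averaging over permutations are Hoeffding's [5, 6]. Dony and Mason [4] apply that decomposition to Stute's estimator, and center it at a ratio of expectations as we do. Linearization with a quadratic remainder is standard for functionals of kernel estimators; see Newey [8]. The sign argument is the usual one for monotone M-estimators, as in Huber [7]. The Lasso computation follows Bickel, Ritov and Tsybakov [1].

Section 2 concerns $\hat\theta$. Section 3 concerns $\hat\beta$ and lists the differences from the statements of [2]. Section 4 gives the counterexample. The proofs are in the appendices and use no result of [2] or [3].

## 2. Properties of the nonparametric estimator $\hat\theta$

**Assumption 1.** The kernel is integrable, $\int K=1$ and $|K|\le C_K$. The density of $Z$ satisfies $f_Z\le f_{\max}$ everywhere and $f_Z\ge f_{\min}>0$ on $\mathcal Z$.

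### 2.1. The smoothing bias

Put
$$\theta^h_\sigma:=\frac{\mathbb ES_\sigma(g)}{\mathbb ES_\sigma(1)},\qquad b_0:=\max_\sigma\Big|\mathbb ES_\sigma(1)-\prod_jf_Z(z'_{\sigma(j)})\Big|,\qquad b_1:=\max_\sigma|\mathbb ES_\sigma(g-\theta_\sigma)|.$$
Both biases have the form $\int\prod_jK(u_j)\{D(\mathbf z'_\sigma+h\mathbf u)-D(\mathbf z'_\sigma)\}\,d\mathbf u$, with $D=f_Z^{\otimes k}$ or $D=(\theta-\theta_\sigma)f_Z^{\otimes k}$. Suppose that $K$ has order $\alpha$, meaning that its moments of degrees $1,\dots,\alpha-1$ vanish, and that $D$ is $C^\alpha$. Taylor's formula then bounds the absolute value of this integral by
$$\frac{h^\alpha}{\alpha!}\int\prod_j|K(u_j)|\sup_{0\le v\le h}\big|\partial_v^\alpha D(\mathbf z'_\sigma+v\mathbf u)\big|\,d\mathbf u. \tag{2}$$
Differentiability of the densities is used nowhere else.

### 2.2. A non-asymptotic bound for $\hat\theta$

**Assumption 2.** One of the following holds.

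- (a) $|g|\le C_g$. We then set $M_\sigma:=C_g$.
- (b) $\mathbb E[|g(X_{1:k})|^l\mid Z_{1:k}=\mathbf z]\le l!\,B_g(\mathbf z)^l$ for all $l\ge1$ and all $\mathbf z$, and $B_g(Z_{1:k})\le\tilde B_g$ a.s. We then set $M_\sigma:=\frac34(B_g(\mathbf z'_\sigma)+\tilde B_g)$.

With $C_1:=2f_{\max}^k\|K\|_2^{2k}$ and $C_2:=\frac43C_K^k$, define the decreasing function
$$\Pi(y):=\exp\Big(-\frac{\lfloor n/k\rfloor h^{kp}y^2}{C_1+C_2y}\Big).$$

**Proposition 1.** *Under Assumptions 1 and 2, let $\varepsilon>0$ satisfy*
$$b_0\le f_{\min}^k/4,\qquad b_1\le f_{\min}^k\,\varepsilon/6, \tag{3}$$
*and put $y_\sigma:=f_{\min}^k\min\{1/4,\ \varepsilon/(6M_\sigma)\}$. For each $\sigma$, with probability at least $1-2\Pi(y_\sigma)$, we have $S_\sigma(1)>0$ and $|\hat\theta_\sigma-\theta_\sigma|<\varepsilon$.*

The proof is in Appendix B.1.

### 2.3. Linearization of $\Lambda(\hat\theta)$

**Assumption 3.**

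- (i) $K$ vanishes outside $[-1,1]^p$. The link $\Lambda$ is $C^2$ on a neighborhood of $\mathcal T:=\theta(\mathcal Z^k)$.
- (ii) $(X,Z)$ has a density $f$ with respect to $\mu\otimes\mathrm{Leb}$, with $\mu$ $\sigma$-finite. Each $f(x,\cdot)$ is continuous on a fixed compact set $\mathcal Z^+$ containing $\mathcal Z$ and the windows $z'_a+[-h,h]^p$.
- (iii) The measure $\nu(dx):=\sup_{z\in\mathcal Z^+}f(x,z)\,\mu(dx)$ satisfies $\int(1+g^2)\,d\nu^{\otimes k}<\infty$.

For $1\le a\le n'$, define a weight and a signed measure of total mass one by
$$w_a(z):=\frac{K_h(z-z'_a)}{\mathbb EK_h(Z-z'_a)},\qquad P_a(B):=\mathbb E[w_a(Z)\mathbf 1_{X\in B}].$$
Then $\theta_\sigma^h=\int g\,dP_{\sigma(1)}\cdots dP_{\sigma(k)}$. The function
$$g_{\sigma,j}(x_j):=\int\big(g(x_1,\dots,x_k)-\theta^h_\sigma\big)\prod_{i\ne j}P_{\sigma(i)}(dx_i)$$
therefore satisfies $\mathbb E[w_{\sigma(j)}(Z)g_{\sigma,j}(X)]=0$.

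**Proposition 2.** *Under Assumptions 1 and 3, let $h\to0$ and $n'/(nh^p)\to0$. There are events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which every $\Lambda(\hat\theta_\sigma)$ is defined and*
$$\Lambda(\hat\theta_\sigma)-\Lambda(\theta^h_\sigma)=\frac{\Lambda'(\theta^h_\sigma)}n\sum_{i=1}^n\sum_{j=1}^kw_{\sigma(j)}(Z_i)\,g_{\sigma,j}(X_i)+R_\sigma,$$
*where $\max_\sigma\mathbb E[|R_\sigma|\mathbf 1_{\Omega_n}]=O(1/(nh^p))$.*

The proof is in Appendix C.1.

## 3. Properties of the estimator $\hat\beta$

Let $\Sigma:=\operatorname{av}_\sigma\psi_\sigma\psi_\sigma^T$ and $\|\delta\|_\Sigma^2:=\delta^T\Sigma\delta$. Throughout, $|\psi|_\infty\le C_\psi$ on $\mathcal Z^k$.

### 3.1. Non-asymptotic bounds on $\hat\beta$

Let $\kappa$ be the infimum of $\|\delta\|_\Sigma/|\delta|_2$ over the vectors $\delta\neq0$ such that $|\delta_{J^c}|_1\le3|\delta_J|_1$ for some $J$ with $|J|\le s$. The restricted eigenvalue condition $RE(s,3)$ says that $\kappa>0$.

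**Theorem 3.** *Suppose that Assumptions 1 and 2 and $RE(s,3)$ hold, and that $\beta^*$ has at most $s$ non-zero entries. Let $\lambda=\gamma t$ with $\gamma\ge4$ and $t>0$. With $\varepsilon:=t/(C_\psi C_{\Lambda'})$, assume (3), and assume that $|\Lambda'|\le C_{\Lambda'}$ on the $\varepsilon$-neighborhood of $\mathcal T$. Then, with probability at least $1-2\sum_\sigma\Pi(y_\sigma)$,*
$$\|\hat\beta-\beta^*\|_\Sigma\le\frac{(\gamma+2)t\sqrt s}{\kappa},\qquad|\hat\beta-\beta^*|_q\le\frac{4^{2/q-1}(\gamma+2)\,t\,s^{1/q}}{\kappa^2}\quad(1\le q\le2).$$

The proof is in Appendix B.2.

**Remark 4 (comparison with [2, Theorem 6]).** Both error bounds are smaller than those of [2], by the factor $(\gamma+2)/(4\gamma+4)$. The bound on $\Lambda'$ over the whole $\varepsilon$-neighborhood is used tacitly there.

In [2], the threshold $f_{\min}$ for the denominator should read $f_{\min}^k$, as in the first lemma of its Appendix C.2. Its constant $C_8$ then equals $C_\psi C_{\Lambda'}(1+2f_{\max}^k/f_{\min}^k)$, so that $t':=t/(2C_8)\le\varepsilon/6$. Its bandwidth condition serves only to obtain $b_0\le f^k_{\min}/4$ and $b_1\le f^k_{\min}t'$, which imply (3). However, that step relies on $b_1=O(h^{k+\alpha})$, which is false in general. The correct order is $h^\alpha$, as in (2) and in [3, Theorem 5].

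The failure probability per tuple in [2] is
$$2\Pi(f_{\min}^k/4)+2\exp\Big(-\frac{\lfloor n/k\rfloor h^{kp}t'^2}{C_6+C_7t'}\Big).$$
Ours is at most the larger of these two terms, with $C_6=C_1M_\sigma^2f_{\min}^{-2k}$ and $C_7=C_2M_\sigma f_{\min}^{-k}$. In case (a), these are the printed $C_6$ and half the printed $C_7$, reading $C_g$ for $C_g^k$. In case (b), $C_7$ is again halved, and $C_6$ has $\frac98f_{\max}^k\|K\|_2^{2k}$ in place of $128C_K^{2k}$. The moment computation in [2] omits this density factor.

### 3.2. Asymptotic law of $\hat\beta$ jointly in $(n,n')$

Now $n,n'\to\infty$, and $\tilde r_n:=(nn'h^p)^{1/2}$.

**Assumption 4.**

- (i) $|z'_a-z'_b|_\infty>2h$ whenever $a\ne b$.
- (ii) $h\to0$, $n'/(nh^p)\to0$ and $\lambda\tilde r_n\to0$.
- (iii) $\operatorname{av}_\sigma\delta_{\mathbf z'_\sigma}$ converges weakly to $\rho^{\otimes k}$ for some law $\rho$, and $\psi$ is continuous $\rho^{\otimes k}$-a.e.
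- (iv) $V_1:=\int\psi\psi^Td\rho^{\otimes k}$ is invertible.

Let $\mathbf z,\mathbf y\in\mathcal Z^k$ satisfy $z_j=y_l$. Take variables $\xi_i\sim P^{z_i}$ and $\eta_i\sim P^{y_i}$, independent except that $\xi_j=\eta_l$, and set
$$c_{jl}(\mathbf z,\mathbf y):=\Lambda'(\theta(\mathbf z))\,\Lambda'(\theta(\mathbf y))\,\frac{\|K\|_2^2}{f_Z(z_j)}\operatorname{Cov}\big(g(\xi_{1:k}),g(\eta_{1:k})\big),$$
$$V_{2,n}:=\frac{n'}{|\mathfrak I|^2}\sum_{j,l=1}^k\ \sum_{\sigma(j)=\tau(l)}c_{jl}(\mathbf z'_\sigma,\mathbf z'_\tau)\,\psi_\sigma\psi_\tau^T.$$
Let $\pi_a$ be the proportion of the $\sigma\in\mathfrak I$ whose range contains $a$. Finally, let $\beta_h:=\Sigma^{-1}\operatorname{av}_\sigma\psi_\sigma\Lambda(\theta^h_\sigma)$, a deterministic vector.

**Theorem 5 (main theorem).** *Suppose that Assumptions 1, 3 and 4 hold and that $\mathfrak I$ contains all injections. Put*
$$V_2:=\sum_{j,l=1}^k\int c_{jl}(\mathbf z,\mathbf y)\,\psi(\mathbf z)\psi(\mathbf y)^T\,\rho^{\otimes k}(d\mathbf z)\prod_{i\ne l}\rho(dy_i),\qquad\text{where }y_l:=z_j. \tag{4}$$
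*Then*
$$\tilde r_n(\hat\beta-\beta_h)\xrightarrow{D}\mathcal N(0,V_1^{-1}V_2V_1^{-1}).$$
*The same limit holds for $\tilde r_n(\hat\beta-\beta^*)$ if and only if $\tilde r_n(\beta_h-\beta^*)\to0$. A sufficient condition is $\tilde r_nb_1\to0$.*

*These conclusions also hold for any other collections $\mathfrak I$ such that $n'\sum_a\pi_a^2$ is bounded and $V_{2,n}$ converges, with $V_2:=\lim V_{2,n}$.*

The proof is in Appendix C.2.

**Remark 6 (comparison with [2, Theorem 12]).**

*Rates.* Assumption 4(ii) retains only part of the rate conditions of [2]. When (2) gives $b_1=O(h^\alpha)$, centering at $\beta^*$ is valid if $nn'h^{p+2\alpha}\to0$. The weaker condition $nn'h^{p+4\alpha}\to0$ of [2] suffices whenever $b_1=O(h^{2\alpha})$. For $k\ge2$, this covers every case in which the bias estimate $O(h^{k\alpha})$ asserted in [2] is true.

*Variance.* Formula (4) is the matrix computed in [2, Appendix D.1]. The different expression in [2, Assumption 12(vi)] cannot be right, since it does not vanish for $g\equiv1$. Incomplete collections need an extra condition: doubling $n'$ with unused points leaves $\hat\beta$ unchanged and multiplies $\tilde r_n$ by $\sqrt2$.

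*Regularity.* The proof in [2] uses continuity of $f(x,\cdot)$, and boundedness and a.e. continuity of $\psi$, without listing them. It also assumes that an unspecified list of integrals is finite. Assumption 3(iii) replaces that list by a single integral. The argument of [2] works with third moments and treats $\Lambda''$ as bounded at all intermediate points. Appendix C.3 shows that our proof also works under those hypotheses, without Assumption 3(iii).

## 4. An example: the bias correction is necessary

Let $p=1$, $k\ge1$ and $\mathcal Z=[0,1]$. Take $K=\frac12\mathbf 1_{[-1,1]}$, which has order $\alpha=2$. Let $f_Z$ be smooth, supported in $[-3,3]$, and constant and positive on $[-2,2]$. Given $Z=z$, let $X$ be Bernoulli with mean $(1+z^2)/10$. Choose
$$g(x_{1:k})=\frac1k\sum_jx_j,\qquad\Lambda=\mathrm{id},\qquad r=1,\qquad\psi=\theta,\qquad\beta^*=1.$$
The function $g$ is bounded. Both $f(0,\cdot)$ and $f(1,\cdot)$ are smooth, and polynomial on $[-2,2]$. The smoothness and moment assumptions of [2, Theorems 6 and 12] therefore hold.

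For $h\le1$ we have $\theta^h_\sigma=\theta_\sigma+h^2/30$. Since $1/10\le\psi\le1/5$,
$$\beta_h-\beta^*=\frac{h^2}{30}\cdot\frac{\operatorname{av}_\sigma\psi_\sigma}{\operatorname{av}_\sigma\psi_\sigma^2}\ge\frac{h^2}6.$$

Take $h=n^{-1/5}$, $n'=\lfloor n^{1/10}\rfloor$, $z'_a=a/n'$, $\lambda=1/n$ and all injections. For large $n$ the windows are disjoint. The rate conditions of [2, Assumption 12] hold, since
$$n'\big(nh^9+h^4+h+(nh)^{-1}\big)\to0,\quad\lambda\tilde r_n\to0,\quad\tilde r_n\to\infty,\quad nh^4/\ln n'\to\infty.$$
But $\tilde r_nh^2=\sqrt{n'}$, so Theorem 5 gives $\tilde r_n(\hat\beta-\beta^*)\to+\infty$ in probability. This contradicts [2, Theorem 12].

Next fix the design and a small $h$, and take $t=h^{5/2}$ and $\lambda=4t$. The bandwidth condition of [2, Theorem 6] holds, and $\kappa^2=\Sigma\ge1/100$. That theorem would give $|\hat\beta-1|\le2000t$ with probability tending to one as $n\to\infty$. By (9) below and the law of large numbers for U-statistics, $\hat\beta-1\ge h^2/6-200t+o_{\mathbb P}(1)$. For small $h$ these statements are incompatible.

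## Appendix A. Notations

We write $N:=nh^p$. The letter $C$ denotes constants that do not depend on $n$ or on the design indices. Asymptotic inequalities are meant for large $n$.

We use the Lindeberg–Feller theorem in the following form [10, Proposition 2.27]. For each $n$, let $Y_1,\dots,Y_n$ be i.i.d. centered vectors. If $n\mathbb E[Y_1Y_1^T]\to V$ and $n\mathbb E[|Y_1|^2\mathbf 1_{|Y_1|>\epsilon}]\to0$ for every $\epsilon>0$, then $\sum_iY_i\xrightarrow{D}\mathcal N(0,V)$.

## Appendix B. Finite distance proofs

### B.1. Proof of Proposition 1

Let $\varphi_\pm:=\varepsilon\pm(g-\theta_\sigma)$. If $S_\sigma(\varphi_+)$ and $S_\sigma(\varphi_-)$ are both positive, then $|S_\sigma(g-\theta_\sigma)|<\varepsilon S_\sigma(1)$, which gives both claims. So it suffices to show that $\mathbb P(S_\sigma(\varphi)\le0)\le\Pi(y_\sigma)$ for $\varphi=\varphi_\pm$.

Put $A:=\varepsilon+2M_\sigma$ and $W:=\varphi(X_{1:k})\prod_jK_h(Z_j-z'_{\sigma(j)})$. By (3),
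$$x:=\mathbb EW\ge\tfrac7{12}f_{\min}^k\,\varepsilon\ge Ay_\sigma.$$
The last inequality follows by treating $\varepsilon\ge3M_\sigma/2$ and $\varepsilon<3M_\sigma/2$ separately.

For $l\ge2$, define $d_l\ge1$ by $d_l^l=\frac{l!}2(\frac23)^{l-2}$, and note that $(l!)^{1/l}\le\frac32d_l$. By Assumption 2 and Minkowski's inequality, the $L^l$ norm of $\varphi(X_{1:k})$ given $Z_{1:k}$ is at most $Ad_l$. Also,
$$\mathbb E|K_h(Z-z)|^l\le(C_Kh^{-p})^{l-2}f_{\max}\|K\|_2^2h^{-p}.$$
Hence $\mathbb E|W|^l\le\frac{l!}2vc^{l-2}$, where $2v:=C_1A^2h^{-kp}$ and $2c:=C_2Ah^{-kp}$. For $0<u<1/c$, it follows that
$$\log\mathbb Ee^{-uW}\le\mathbb Ee^{-uW}-1\le-ux+\frac{vu^2}{2(1-cu)}.$$
At $u=x/(v+cx)$, the right side equals $-x^2/(2v+2cx)$.

The statistic $S_\sigma(\varphi)$ is the average, over the permutations of the sample, of a mean of $\lfloor n/k\rfloor$ independent copies of $W$ formed from consecutive blocks. By the Markov and Jensen inequalities,
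$$\mathbb P(S_\sigma(\varphi)\le0)\le\mathbb Ee^{-u\lfloor n/k\rfloor S_\sigma(\varphi)}\le(\mathbb Ee^{-uW})^{\lfloor n/k\rfloor}\le\Pi(x/A)\le\Pi(y_\sigma).\qquad\square$$

### B.2. Proof of Theorem 3

By Proposition 1, with the stated probability, $|\Lambda(\hat\theta_\sigma)-\psi_\sigma^T\beta^*|\le t/C_\psi$ for all $\sigma$. Let $\delta:=\hat\beta-\beta^*$, and let $J$ be the support of $\beta^*$. Comparing (1) at $\hat\beta$ and at $\beta^*$ gives
$$\|\delta\|_\Sigma^2\le2t|\delta|_1+\gamma t(|\delta_J|_1-|\delta_{J^c}|_1)=(\gamma+2)t|\delta_J|_1-(\gamma-2)t|\delta_{J^c}|_1.$$
Since $\gamma\ge4$, we get $|\delta_{J^c}|_1\le3|\delta_J|_1$, and thus $|\delta|_2\le\|\delta\|_\Sigma/\kappa$. The display also gives $\|\delta\|_\Sigma^2\le(\gamma+2)t\sqrt s\,|\delta|_2$. These two inequalities prove the first bound and the case $q=2$. The other cases follow from $|\delta|_1\le4\sqrt s\,|\delta|_2$ and $|\delta|_q\le|\delta|_1^{2/q-1}|\delta|_2^{2-2/q}$. $\square$

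## Appendix C. Asymptotic proofs

Let $Q_a(B):=h^p\mathbb E[w_a(Z)^2\mathbf 1_{X\in B}]$. The $\mu$-densities of $P_a$ and $Q_a$ are
$$\frac{\int K(u)f(x,z'_a+hu)\,du}{\int K(u)f_Z(z'_a+hu)\,du}\qquad\text{and}\qquad\frac{\int K(u)^2f(x,z'_a+hu)\,du}{\big(\int K(u)f_Z(z'_a+hu)\,du\big)^2}.$$
By Assumption 3 and dominated convergence, $f_Z$ is continuous on $\mathcal Z^+$, and $\theta$ and the $c_{jl}$ are continuous for arguments in $\mathcal Z$. The denominators above are therefore bounded away from zero, so
$$|w_a|\le Ch^{-p},\qquad|P_a|\le C\nu,\qquad Q_a\le C\nu. \tag{5}$$

If $z'_a\to z$ along a subsequence, the two densities converge pointwise to those of $P^z$ and $\|K\|_2^2P^z/f_Z(z)$. Every sequence of tuples has a convergent subsequence, because $\mathcal Z$ is compact. Dominated convergence thus gives, uniformly in $\sigma$ and in the pairs with $\sigma(j)=\tau(l)$,
$$\theta^h_\sigma-\theta_\sigma\to0,\qquad\Lambda'(\theta^h_\sigma)\Lambda'(\theta^h_\tau)\int g_{\sigma,j}\,g_{\tau,l}\,dQ_{\sigma(j)}-c_{jl}(\mathbf z'_\sigma,\mathbf z'_\tau)\to0. \tag{6}$$

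### C.1. Proof of Proposition 2

We treat numerator and denominator together. Put $\varphi:=(g,1)$, $U_\sigma:=S_\sigma(\varphi)/\mathbb ES_\sigma(1)\in\mathbb R^2$ and $H(u,v):=\Lambda(u/v)$. Then $\Lambda(\hat\theta_\sigma)=H(U_\sigma)$.

Write $w_a(Z_i)\delta_{X_i}=P_a+\Delta_{a,i}$ and expand the product of $k$ such measures. This gives Hoeffding's decomposition
$$U_\sigma=\sum_{J\subset\{1,\dots,k\}}U_{\sigma,J},\qquad U_{\sigma,J}:=\int A_{\sigma,J}(x_{J^c})\prod_{j\notin J}P_{\sigma(j)}(dx_j),$$
where $A_{\sigma,J}(x_{J^c})$ is the average, over injections $\iota:J\to\{1,\dots,n\}$, of
$$\int\varphi(x)\prod_{j\in J}\Delta_{\sigma(j),\iota(j)}(dx_j).$$
In particular, $U_{\sigma,\emptyset}=(\theta^h_\sigma,1)$. We claim that, for $l:=|J|\ge1$,
$$\mathbb E|U_{\sigma,J}|^2\le CN^{-l},\qquad\mathbb E\max_\sigma|U_{\sigma,J}|^2\le C(n'/N)^l. \tag{7}$$

Let $\mathbb E_i$ integrate out the $i$-th observation. The term of $A_{\sigma,J}(x_{J^c})$ indexed by $\iota$ is the image of $\varphi(X_{\iota(J)},x_{J^c})\prod_{j\in J}w_{\sigma(j)}(Z_{\iota(j)})$ under the orthogonal projection $\prod_{j\in J}(\mathrm{Id}-\mathbb E_{\iota(j)})$. By (5), its second moment is at most $Ch^{-pl}\int|\varphi(x)|^2\nu^{\otimes l}(dx_J)$.

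Two terms with different ranges are orthogonal, as one sees by integrating out an observation that appears in only one of them. The proportion of pairs with the same range is $\binom nl^{-1}$. By Cauchy–Schwarz and Fubini,
$$B_{\sigma,J}:=\int|A_{\sigma,J}|^2\,d\nu^{\otimes(k-l)}\quad\text{satisfies}\quad\mathbb EB_{\sigma,J}\le C\binom nl^{-1}h^{-pl}\int|\varphi|^2d\nu^{\otimes k}\le CN^{-l}.$$
By (5), $|U_{\sigma,J}|^2\le CB_{\sigma,J}$. The variable $B_{\sigma,J}$ depends on $\sigma$ only through its restriction to $J$, and there are at most $n'^{\,l}$ such restrictions. Bounding the maximum by the sum over them proves (7).

Since $\mathcal T$ is compact, there is a fixed radius such that $H$ is $C^2$, with uniformly bounded first and second derivatives, on the balls of that radius centered in $\mathcal T\times\{1\}$. Let $\Omega_n$ be the event that, for every $\sigma$, both $U_\sigma$ and $U_{\sigma,\emptyset}$ lie in the ball centered at $(\theta_\sigma,1)$. By (6) and (7), $\mathbb P(\Omega_n)\to1$.

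We have $\nabla H(U_{\sigma,\emptyset})=\Lambda'(\theta^h_\sigma)(1,-\theta^h_\sigma)$, and therefore
$$\nabla H(U_{\sigma,\emptyset})\cdot U_{\sigma,\{j\}}=\frac{\Lambda'(\theta^h_\sigma)}n\sum_{i=1}^nw_{\sigma(j)}(Z_i)\,g_{\sigma,j}(X_i).$$
Summed over $j$, this is the linear term of the proposition. On $\Omega_n$, Taylor's formula gives
$$|R_\sigma|\le C\sum_{|J|\ge2}|U_{\sigma,J}|+C|U_\sigma-U_{\sigma,\emptyset}|^2. \tag{8}$$
By (7), the right side has expectation at most $C/N$. $\square$

### C.2. Proof of Theorem 5

By Assumption 4, $\Sigma\to V_1$. The first-order condition for (1) reads
$$\Sigma(\hat\beta-\beta_h)=\operatorname{av}_\sigma\psi_\sigma\big(\Lambda(\hat\theta_\sigma)-\Lambda(\theta^h_\sigma)\big)-\tfrac\lambda2e,\qquad|e|_\infty\le1. \tag{9}$$
Proposition 2 and Markov's inequality then give
$$\tilde r_n\Sigma(\hat\beta-\beta_h)=\sum_{i=1}^nY_i+O_{\mathbb P}\big(\sqrt{n'/N}+\lambda\tilde r_n\big),$$
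where the vectors
$$Y_i:=\frac{\tilde r_n}n\operatorname{av}_\sigma\Big[\Lambda'(\theta^h_\sigma)\,\psi_\sigma\sum_jw_{\sigma(j)}(Z_i)\,g_{\sigma,j}(X_i)\Big]$$
are i.i.d. and centered. The remainder tends to zero, so it remains to apply the Lindeberg–Feller theorem. In both cases of the statement $n'\sum_a\pi_a^2$ is bounded, since $\pi_a=k/n'$ for the complete collection.

*Variance.* The windows are disjoint, so $w_aw_b=0$ for $a\ne b$. Hence
$$n\mathbb E[Y_1Y_1^T]=\frac{n'}{|\mathfrak I|^2}\sum_{j,l}\sum_{\sigma(j)=\tau(l)}\psi_\sigma\psi_\tau^T\,\Lambda'(\theta^h_\sigma)\Lambda'(\theta^h_\tau)\int g_{\sigma,j}\,g_{\tau,l}\,dQ_{\sigma(j)}.$$
The total weight of this sum is $n'\sum_a\pi_a^2$. By (6), it equals $V_{2,n}+o(1)$.

For the complete collection, the pairs with $\sigma(j)=\tau(l)$ are described by $2k-1$ indices. They fill $\{1,\dots,n'\}^{2k-1}$ up to a proportion $O(1/n')$, and $n'/|\mathfrak I|^2\sim n'^{-(2k-1)}$. The empirical law of the $z'_a$ tends to $\rho$, and the integrand of (4) is bounded and a.e. continuous. Thus $V_{2,n}\to V_2$.

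*Lindeberg's condition.* By (5), $|g_{\sigma,j}|\le CG$, where
$$G(x):=1+\sum_j\int|g(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_k)|\prod_{i\ne j}\nu(dx_i)$$
belongs to $L^2(\nu)$. At most one $w_a(Z_1)$ is non-zero and $\pi_a\le1$, so
$$|Y_1|\le C\frac{\tilde r_n}nG(X_1)\sum_a\pi_a|w_a(Z_1)|\le C\sqrt{n'/N}\,G(X_1).$$
Consequently,
$$n\mathbb E[|Y_1|^2\mathbf 1_{|Y_1|>\epsilon}]\le Cn'\sum_a\pi_a^2\int G^2\,\mathbf 1_{\{CG>\epsilon\sqrt{N/n'}\}}\,d\nu\to0.$$
This proves the limit law centered at $\beta_h$.

*Centering.* If $\tilde r_n(\beta_h-\beta^*)\to0$, Slutsky's lemma gives the same limit with $\beta^*$. Conversely, suppose that both centerings give this limit. By tightness, $\tilde r_n(\beta_h-\beta^*)$ is bounded, and comparing the means of the limit laws shows that its only limit point is zero. Finally,
$$\beta_h-\beta^*=\Sigma^{-1}\operatorname{av}_\sigma\psi_\sigma\big(\Lambda(\theta^h_\sigma)-\Lambda(\theta_\sigma)\big)=O(b_1),$$
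because $\theta^h_\sigma-\theta_\sigma=\mathbb ES_\sigma(g-\theta_\sigma)/\mathbb ES_\sigma(1)$. $\square$

### C.3. A variant with third moments

Proposition 2 and Theorem 5 remain true if Assumption 3(iii) is replaced by the following: $f_Z$ is continuous on $\mathcal Z^+$, the moment $\mathbb E[|g|^3\mid Z_{1:k}=\mathbf z]$ is bounded on $(\mathcal Z^+)^k$, and $\Lambda''$ is bounded on $\mathbb R$. The measure $\nu$ was used in three places.

1. *Continuity and (6).* By Scheffé's lemma, $z\mapsto f(\cdot,z)$ is continuous in $L^1(\mu)$. Hence $P_a$ and $Q_a$ converge in total variation along the subsequences considered. The integrands are $g$ and products of two copies of $g$. They are bounded in $L^{3/2}$ of the corresponding product measures, so the integrals converge by uniform integrability.

2. *Bounds (7) and (8).* First integrate $\varphi$ against the $P_{\sigma(j)}$, $j\notin J$, and then apply the orthogonality argument. This gives the first bound in (7). The second bound follows for the second coordinate of $U_{\sigma,J}$, which depends only on the restriction of $\sigma$ to $J$. Writing $U_\sigma=(u_\sigma,v_\sigma)$, we may therefore take $\Omega_n:=\{\min_\sigma v_\sigma\ge1/2\}$. With $L:=u_\sigma-\theta_\sigma^hv_\sigma$, we have $\hat\theta_\sigma-\theta_\sigma^h=L/v_\sigma$. On $\Omega_n$ this gives
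$$|\Lambda(\hat\theta_\sigma)-\Lambda(\theta^h_\sigma)-\Lambda'(\theta^h_\sigma)L|\le C\big(L^2+|L|\,|v_\sigma-1|\big),$$
and (8) follows.

3. *Lindeberg's condition.* We have $\mathbb E|w_{\sigma(j)}(Z)g_{\sigma,j}(X)|^3\le Ch^{-2p}$. Minkowski's inequality within each window yields
$$n\mathbb E|Y_1|^3\le CN^{-1/2}n'^{3/2}\sum_a\pi_a^3\le CN^{-1/2}\Big(n'\sum_a\pi_a^2\Big)^{3/2}\to0,$$
which implies Lindeberg's condition. $\square$
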